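# Soft Dynamic Programming Algorithms: Necessary and Sufficient Conditions for Convergence

Claude

*Autonomous unpublished manuscript*

Soft dynamic programming (DP) backs up a mean of the action values in place of their maximum. Singh proved that the power means of order $p\ge 1$ give convergence to a unique fixed point, and later work supplied wider sufficient conditions. I determine exactly which means have this property. A mean, not assumed continuous or monotone, gives convergence on every finite discounted task if and only if it is a non-expansion in a metric $|\int_u^v dt/\varphi(t)|$ with $\varphi$ positive and concave. The same theorem identifies the critical discount factor of every other mean. For the generalized mean with generator $f$, the criterion is that $f'=\psi(f)/\varphi$ with $\varphi$ and $\psi$ positive and concave. For example, the generator $u^p+u^s$, with $p,s>0$, qualifies if and only if $|\sqrt s-\sqrt p|\le 1$.

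## 1 Introduction

A controller that may make mistakes should value a state by all the actions available there. Soft DP algorithms do this by averaging the action values, and the choice of average expresses how cautious the controller is. That choice also affects whether the algorithm has a well-defined answer. The means generated by $u$ and by $u^5$ each give a unique fixed point on every discounted task with nonnegative payoffs. The mean generated by $u+u^5$ gives at least three fixed points on a task with two states (Section 3.2).

This paper locates the boundary between the two behaviors. Singh's convergence theorem [10, Theorem 1] is replaced by a necessary and sufficient condition that applies to every mean, to any open interval of values, and to any bound on the discount factor. For the generalized means $f^{-1}(\frac1n\sum_a f(q_a))$, which Singh suggested as an extension, the condition is made explicit and is proved under his original assumptions.

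## 2 Dynamic Programming with Soft Backups

Singh's proof rests on the fact that a power mean of order $p\ge1$ is a non-expansion in the maximum norm. Littman and Szepesvári [5] showed that this property suffices for any backup, in both value iteration and Q-learning. Asadi and Littman [1] applied it to the exponential mean, and gave a task on which the Boltzmann average has two fixed points.

The closest earlier results concern recursive utility, where the mean is taken over future states. Marinacci and Montrucchio [6] treat monotone means that are either non-expansions or *subhomogeneous*, meaning $M(\lambda q)\le\lambda M(q)$ for $\lambda\ge1$. In the second case they use Thompson's logarithmic metric, and this method covers power means of every order on positive values. For a smooth generator, their two conditions say that $f''/f'$, or $uf''/f'$, is nonincreasing. Ren and Stachurski [8] use monotone operators that are convex or concave. Montrucchio and Stanca [7] treat unbounded payoffs for monotone subhomogeneous means, and Stachurski and Zhang [11] study changes of variables in DP. Borovička and Stachurski [3] give a necessary and sufficient condition for a different question, in which the recursion has a fixed power form and the condition concerns payoff growth and discounting.

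To my knowledge, the class of means that work on all tasks has not been identified before. The sufficiency half of Theorem 1 extends the change of metric in [6]. The main contribution is the converse, which shows that these changes of metric account for *every* mean that works.

Fix an open interval $I\subseteq\mathbb R$ and an action set $A=\{1,\dots,n\}$ with $n\ge2$. A *task over $I$* consists of a finite state set $S$, transition probabilities $P_{xy}(a)$, a discount factor $0<\gamma<1$, and payoffs

$$r(x,a)=(1-\gamma)c(x,a),\qquad c(x,a)\in I.$$

Thus $I=(0,\infty)$ allows all positive payoffs and $I=\mathbb R$ allows all payoffs. Nonnegative payoffs are treated in Theorem 3. For $V\in I^S$, the action values are

$$Q_V(x,a)=(1-\gamma)c(x,a)+\gamma\sum_{y\in S}P_{xy}(a)V(y).$$

### 2.1 Facts about Gauges

A *gauge* on $I$ is a concave function $\varphi:I\to(0,\infty)$. It defines the metric

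$$d_\varphi(u,v)=\left|\int_u^v\frac{dt}{\varphi(t)}\right|=|h(u)-h(v)|,$$

where $h$ always denotes a primitive of $1/\varphi$. For vectors, $d_\varphi$ is the maximum over the coordinates. The gauge $\varphi=1$ gives the maximum norm, and $\varphi(u)=u$ gives Thompson's metric. For $0<\Gamma\le1$, define

$$\varphi^\Gamma(u)=\sup\{\gamma\varphi(v):\ 0<\gamma<\Gamma,\ \ c,v\in I,\ \ u=(1-\gamma)c+\gamma v\}.$$

The following facts are proved in the Appendix.

**Fact 1.** (Discounting) The function $\varphi^\Gamma$ is a gauge and $\Gamma\varphi\le\varphi^\Gamma\le\varphi$. In particular $\varphi^1=\varphi$. For $0<\gamma<\Gamma$ and $c,v\in I$,

$$\varphi^\Gamma((1-\gamma)c+\gamma v)\ge\gamma\varphi(v)+(\Gamma-\gamma)\varphi(c).$$

**Fact 2.** (Unbounded Intervals) Every gauge on $\mathbb R$ is constant. For a gauge on $(0,\infty)$, $\varphi$ is nondecreasing, $\varphi(u)/u$ is nonincreasing, and $\varphi^\Gamma(u)=\Gamma\varphi(u/\Gamma)$.

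**Fact 3.** (Compactness) For each compact $J\subset I$ there is $\lambda>0$ such that $\varphi(u)\ge\lambda\varphi(v)$ for all $u,v\in J$ and all concave $\varphi:I\to[0,\infty]$. If a sequence of such functions stays between two positive constants at one point, then its members are gauges, and a subsequence converges locally uniformly to a gauge.

## 3 The Convergent Fixed Point Algorithms

A *mean* is any function $M:I^n\to I$ with $\min_a q_a\le M(q)\le\max_a q_a$. Its soft DP algorithm is $V_{t+1}=T_M(V_t)$, where

$$T_M(V)(x)=M\big(Q_V(x,1),\dots,Q_V(x,n)\big).$$

If a compact interval $J\subset I$ contains every $c(x,a)$, then $T_M$ maps $J^S$ into itself.

Convergence will be decided by whether some gauge satisfies

$$d_\varphi\big(M(q),M(q')\big)\le d_{\varphi^\Gamma}(q,q')\qquad\text{for all }q,q'\in I^n. \tag{1}$$

For $\Gamma=1$, this says that $M$ is a non-expansion in $d_\varphi$. When $M$ is continuously differentiable, (1) is equivalent to

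$$\sum_a|\partial_aM(q)|\,\varphi^\Gamma(q_a)\le\varphi(M(q))\qquad\text{for all }q\in I^n. \tag{2}$$

To get (2), put $q'_a=q_a+t\,\mathrm{sign}(\partial_aM(q))\,\varphi^\Gamma(q_a)$ in (1) and let $t\downarrow0$. To get (1), move each $q_a$ to $q'_a$ at constant $d_{\varphi^\Gamma}$-speed and integrate (2).

### 3.1 Convergence Results

**Proposition 1.** (Contraction) Suppose that (1) holds. Consider a task with $\gamma<\Gamma$ and a compact interval $J\subset I$ containing every $c(x,a)$. Put

$$\rho=\frac{\min_J\varphi}{\max_J\varphi},\qquad \kappa=\frac{\gamma}{\gamma+(\Gamma-\gamma)\rho}<1.$$

Then, for all $V,W\in J^S$,

$$d_\varphi(T_MV,T_MW)\le d_{\varphi^\Gamma}(Q_V,Q_W)\le\kappa\,d_\varphi(V,W). \tag{3}$$

*Proof:* The first inequality is (1). For the second, let $D=d_\varphi(V,W)$ and

$$V_s(y)=h^{-1}\big((1-s)h(V(y))+s\,h(W(y))\big),\qquad 0\le s\le1.$$

Then $|\partial_sV_s(y)|\le D\varphi(V_s(y))$. Fix $x$ and $a$, and write $v_s=\sum_yP_{xy}(a)V_s(y)$ and $q_s=(1-\gamma)c(x,a)+\gamma v_s$. Jensen's inequality and Fact 1 give

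$$|\partial_sq_s|\le\gamma D\sum_yP_{xy}(a)\varphi(V_s(y))\le\gamma D\varphi(v_s)\le\kappa D\,\varphi^\Gamma(q_s).$$

Divide by $\varphi^\Gamma(q_s)$ and integrate over $s$. ∎

For the converse, the gauge will measure the largest perturbation that backups can produce at each value, starting from one small perturbation at a reference value. Building a metric from a convex hull of orbits is an idea from the theory of the joint spectral radius [9].

**Proposition 2.** (Converse) Suppose that $T_M$ has at most one fixed point on every task over $I$ with $\gamma<\Gamma$. Then some gauge satisfies (1).

*Proof:* We work with pairs of values. Let $\Delta=\{(c,c):c\in I\}$ and $\sigma(u,v)=(v,u)$. For a convex set $C$ with $\Delta\subseteq C\subseteq I^2$, define

$$B(C)=\{(1-\gamma)\delta+\gamma k:\ 0<\gamma<\Gamma,\ \delta\in\Delta,\ k\in C\},$$

$$G(C)=\{(M(q),M(q')):\ (q_a,q_a')\in B(C)\text{ for every }a\}.$$

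The operation $G$ preserves inclusion and commutes with $\sigma$.

*Step 1. If $X\subset I^2$ is finite and $X\subseteq G(\operatorname{conv}(\Delta\cup X))$, then $X\subseteq\Delta$.*

Assume that $X$ is nonempty. Each $x\in X$ is obtained by applying $M$, in each coordinate, to $n$ pairs

$$(1-\gamma_{xa})\delta_{xa}+\gamma_{xa}k_{xa},\qquad \delta_{xa}\in\Delta,\quad k_{xa}\in\operatorname{conv}(\Delta\cup X).$$

Let $\gamma=\max\gamma_{xa}<\Gamma$. Replacing $k_{xa}$ by $(\gamma_{xa}k_{xa}+(\gamma-\gamma_{xa})\delta_{xa})/\gamma$, we may take every $\gamma_{xa}$ equal to $\gamma$. Choose a finite set $Y\subset\Delta\setminus X$ such that each $k_{xa}$ is a convex combination $\sum_{y\in X\cup Y}P_{xy}(a)\,y$.

Define a task with state set $X\cup Y$. At $x\in X$, use these transition probabilities and let $c(x,a)$ be the common coordinate of $\delta_{xa}$. Make each $(c,c)\in Y$ absorbing, with payoff $(1-\gamma)c$ for every action. Each state is a pair of numbers, and by construction both coordinate functions are fixed points of $T_M$. They must be equal, so $X\subseteq\Delta$.

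*Step 2. A perturbation cannot be amplified at its own base point.*

Fix $o\in I$. For $\varepsilon>0$ with $o\pm\varepsilon\in I$, put $e=(o-\varepsilon,o+\varepsilon)$ and

$$K_0=\operatorname{conv}(\Delta\cup\{e,\sigma e\}),\qquad K_{j+1}=\operatorname{conv}(K_j\cup G(K_j)),\qquad K=\bigcup_jK_j.$$

The set $K$ is convex, $\sigma K=K$, and $G(K)\subseteq K$. I claim that

$$(o-L\varepsilon,\,o+L\varepsilon)\notin K\qquad\text{for }L>1. \tag{4}$$

Write $C_X=\operatorname{conv}(\Delta\cup X\cup\{e,\sigma e\})$. Every $k\in K$ has a finite set $X$ with

$$k\in C_X\quad\text{and}\quad X\subseteq G(C_X).$$

This follows by induction on $j$. For $k\in K_0$, take $X=\emptyset$. For a convex combination, take the union of the sets belonging to its terms. If $k\in G(K_j)$ is built from $k_1,\dots,k_n\in K_j$, take the union of their sets and add $k$. Replacing $X$ by $X\cup\sigma X$, we may also assume that $\sigma X=X$.

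Suppose that $k=(o-L\varepsilon,o+L\varepsilon)\in K$ with $L>1$. Take $X$ as above and let $C=\operatorname{conv}(\Delta\cup X)$. Then

$$k=\alpha e+\beta\,\sigma e+(1-\alpha-\beta)k'$$

is a convex combination with $k'\in C$. Since $L>1$, we have $\alpha+\beta<1$. Solving for $k'$ gives

$$k'=(o-L'\varepsilon,\,o+L'\varepsilon),\qquad L'=\frac{L-\alpha+\beta}{1-\alpha-\beta}>1.$$

So $e$ lies between $(o,o)$ and $k'$, and $e\in C$. By symmetry $\sigma e\in C$, and therefore $C_X=C$. Step 1 now gives $X\subseteq\Delta$. Thus $C=\Delta$, which contradicts $e\in C$ and proves (4).

*Step 3. A gauge at scale $\varepsilon$.*

Define

$$\varphi_\varepsilon(v)=\varepsilon^{-1}\sup\{d\ge0:\ (v-d,v+d)\in K\}.$$

This function is concave because $K$ is convex, and $\varphi_\varepsilon(o)=1$ by (4). By Fact 3 it is a gauge. Moreover,

$$|q_a-q_a'|<2\varepsilon\,\varphi_\varepsilon^\Gamma\Big(\frac{q_a+q_a'}2\Big)\ \text{ for all }a\quad\Longrightarrow\quad|M(q)-M(q')|\le2\varepsilon\,\varphi_\varepsilon\Big(\frac{M(q)+M(q')}2\Big). \tag{5}$$

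To see this, write $(q_a,q'_a)=(u-d,u+d)$. The hypothesis supplies a representation $u=(1-\gamma)c+\gamma v$ with $\gamma<\Gamma$ and $|d|<\varepsilon\gamma\varphi_\varepsilon(v)$. Then $(v-d/\gamma,v+d/\gamma)\in K$, so $(q_a,q_a')\in B(K)$. This holds for every $a$. Hence $(M(q),M(q'))\in G(K)\subseteq K$, which gives (5).

*Step 4. Passage to the limit.*

We have $\varphi_\varepsilon(o)=1$ and $\Gamma\le\varphi_\varepsilon^\Gamma(o)\le1$. By Fact 3, along some sequence $\varepsilon\to0$, the functions $\varphi_\varepsilon$ and $\varphi_\varepsilon^\Gamma$ converge locally uniformly to gauges $\varphi$ and $\chi$. Taking limits in $\varphi_\varepsilon^\Gamma((1-\gamma)c+\gamma v)\ge\gamma\varphi_\varepsilon(v)$ shows that $\chi\ge\varphi^\Gamma$.

Fix $q,q'\in I^n$, a compact interval $J\subset I$ containing their coordinates, and $\eta>0$. Uniformly for $u,v\in J$, as $|u-v|\to0$,

$$d_\chi(u,v)=(1+o(1))\frac{|u-v|}{\chi((u+v)/2)},$$

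and the same holds for $\varphi$. Let $D=d_\chi(q,q')$ and $N=\lfloor(1+\eta)D/(2\varepsilon)\rfloor+1$. Divide each interval from $q_a$ to $q_a'$ into $N$ pieces of equal $d_\chi$-length. This gives a chain $q=q^0,\dots,q^N=q'$ in $J^n$ whose steps have $d_\chi$-length less than $2\varepsilon/(1+\eta)$.

For small $\varepsilon$ in our sequence, every step satisfies the hypothesis of (5). The values $M(q^j)$ lie in $J$, so (5) gives $d_\varphi(M(q^j),M(q^{j+1}))\le(1+o(1))2\varepsilon$, uniformly in $j$. Summing over $j$ and letting $\varepsilon\to0$,

$$d_\varphi(M(q),M(q'))\le(1+\eta)D\le(1+\eta)\,d_{\varphi^\Gamma}(q,q').$$

Since $\eta$ is arbitrary, (1) follows. ∎

**Theorem 1:** Let $M$ be any mean on $I^n$ and let $0<\Gamma\le1$. The following are equivalent.

(a) On every task over $I$ with $\gamma<\Gamma$, $T_M$ has at most one fixed point.

(b) On every such task, the iteration $V_{t+1}=T_M(V_t)$ converges from every $V_0\in I^S$.

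(c) On every such task, $T_M$ has a unique fixed point $V_M$, and the iteration converges to it geometrically from every $V_0\in I^S$.

(d) Some gauge on $I$ satisfies (1).

*Proof:* Proposition 2 shows that (a) implies (d).

Assume (d). By Proposition 1, $T_M$ is a contraction of the complete space $(J^S,d_\varphi)$ for each compact interval $J\subset I$ containing the $c(x,a)$. Any starting estimate and any two fixed points lie in one such $J^S$. This proves (c), which implies (b).

Finally, suppose that some task has distinct fixed points $V$ and $W$. Make two copies of its state set and send every transition to the opposite copy. Started at $(V,W)$, the iteration alternates between $(V,W)$ and $(W,V)$. Hence (b) implies (a). ∎

Call $M$ *admissible on $I$* if these conditions hold with $\Gamma=1$. On $I=\mathbb R$ all gauges are constant, so the admissible means are exactly the non-expansions of [5]. On a half-line or a bounded interval, the class is larger.

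**Corollary 1(a):** Let $\gamma^*(M)$ be the supremum of the $\Gamma\in(0,1]$ for which some gauge satisfies (1), or $0$ if there is none. The supremum is attained if it is positive. Every task with $\gamma<\gamma^*(M)$ has a unique, globally attracting fixed point. For every $\gamma\in(\gamma^*(M),1)$, some task with discount factor $\gamma$ has two distinct fixed points.

*Proof:* If $\gamma^*(M)>0$, then (a) holds for all $\Gamma<\gamma^*(M)$, and hence for $\Gamma=\gamma^*(M)$. So (c) and (d) hold there too.

If $\gamma>\gamma^*(M)$, Theorem 1 gives a task with two fixed points and discount factor $\gamma'<\gamma$. Raise its discount factor to $\gamma$, keeping the $c(x,a)$. With probability $1-\gamma'/\gamma$, divert the transition from $(x,a)$ to a new absorbing state with payoff $(1-\gamma)c(x,a)$. Both fixed points extend to the new task, with value $c(x,a)$ at that state. ∎

For homogeneous means, the search for a gauge involves only one parameter.

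**Corollary 1(b):** Let $I=(0,\infty)$, and let $M$ be continuously differentiable with $M(\lambda q)=\lambda M(q)$ for $\lambda>0$. The conditions of Theorem 1 hold if and only if there is $\theta\in[0,1]$ such that

$$\Gamma^{1-\theta}\sum_a|\partial_aM(q)|\,q_a^\theta\le M(q)^\theta\qquad\text{for all }q.$$

*Proof:* By Fact 2 this is (2) for $\varphi(u)=u^\theta$, so it is sufficient.

Conversely, let $\varphi$ satisfy (2). By Fact 2, $\ell(t)=\log\varphi(e^t)$ is nondecreasing and 1-Lipschitz. Hence $\ell(\tau)/\tau\to\theta\in[0,1]$ along some sequence $\tau\to\infty$. Put $u_a=\log(q_a/\Gamma)$ and $u=\log M(q)$. At the point $e^tq$, inequality (2) reads

$$\Gamma\sum_a|\partial_aM(q)|\,e^{\ell(t+u_a)-\ell(t+u)}\le1.$$

The average of the exponent over $0\le t\le\tau$ is $(u_a-u)\ell(\tau)/\tau+O(1/\tau)$. Average the inequality, apply Jensen's inequality to the exponential, and let $\tau\to\infty$ along the sequence. ∎

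### 3.2 Which generalized means can be used?

For a continuous, strictly increasing $f:I\to\mathbb R$, let $M_f(q)=f^{-1}\big(\frac1n\sum_af(q_a)\big)$.

**Theorem 2:** $M_f$ is admissible on $I$ if and only if $f$ is continuously differentiable and there are gauges $\varphi$ on $I$ and $\psi$ on $f(I)$ such that

$$f'(u)=\frac{\psi(f(u))}{\varphi(u)}\qquad\text{for all }u\in I. \tag{6}$$

The gauges $\varphi$ that occur in (6) are exactly those that satisfy (1) with $\Gamma=1$. In particular, admissibility does not depend on the number $n\ge2$ of actions.

*Proof:* Assume (6) and write $m=M_f(q)$. Then $\partial_aM_f(q)=f'(q_a)/(nf'(m))>0$, and concavity of $\psi$ gives

$$\sum_a\partial_aM_f(q)\,\varphi(q_a)=\frac{\frac1n\sum_a\psi(f(q_a))}{f'(m)}\le\frac{\psi(f(m))}{f'(m)}=\varphi(m).$$

This is (2) with $\Gamma=1$.

Conversely, let $\varphi$ satisfy (1) with $\Gamma=1$. Fix a nondegenerate compact interval $J\subset I$. For small $s>0$, the map $\Phi_s(u)=h^{-1}(h(u)+s)$ is defined on $J$. Applying it to each coordinate and using (1),

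$$M_f(\Phi_s(q))\le\Phi_s(M_f(q))\qquad\text{for }q\in J^n. \tag{7}$$

For $g_s=f\circ\Phi_s\circ f^{-1}$, this says that $\frac1n\sum_ag_s(y_a)\le g_s(\frac1n\sum_ay_a)$ on $f(J)$, as in the classical comparison of means [4, Chapter III]. Taking $y_a=(y_1+y_2)/2$ for $a\ge3$ shows that $g_s$ is midpoint concave. Being continuous, it is concave. Thus $\psi_s(y)=(g_s(y)-y)/s$ is a gauge on the interior of $f(J)$.

Let $F=f\circ h^{-1}$, so that $\psi_s(F(t))=(F(t+s)-F(t))/s$. For $t_1<t_2$ in the interior of $h(J)$, continuity of $F$ gives

$$\lim_{s\downarrow0}\int_{t_1}^{t_2}\psi_s(F(t))\,dt=F(t_2)-F(t_1)>0.$$

By the first part of Fact 3, $\psi_s(F(t_1))$ therefore stays between two positive constants for small $s$. By the second part, $\psi_s$ converges locally uniformly to a gauge $\psi$ along some sequence $s\to0$. Hence $F(t_2)-F(t_1)=\int_{t_1}^{t_2}\psi(F(t))\,dt$ for all such $t_1,t_2$, and $F'=\psi(F)$.

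This proves (6) in the interior of $J$. The function $\psi=(f'\varphi)\circ f^{-1}$ does not depend on $J$, so it is a gauge on all of $f(I)$. ∎

Singh's argument corresponds to $f(u)=u^p$, $\varphi=1$ and $\psi(y)=p\,y^{1-1/p}$. In general, if $f$ is twice continuously differentiable with $f'>0$, put $R=f''/f'$. Then (6) gives $\psi'(f(u))=\varphi'(u)+R(u)\varphi(u)$, where derivatives of gauges are taken from the right. The criterion therefore asks for a gauge such that

$$\varphi'+R\varphi\ \text{ is nonincreasing}. \tag{8}$$

The two conditions of [6] are the cases $\varphi=1$ and $\varphi(u)=u$. A Sturm comparison argument removes the unknown gauge altogether.

**Corollary 2(a):** Let $f\in C^3(I)$ with $f'>0$. For $b\in I$, let $y_b$ solve

$$y''=-\max\{0,\,R'y+Ry'\},\qquad y(b)=0,\quad y'(b)=1.$$

Then $M_f$ is admissible on $I$ if and only if, for every $b\in I$, $y_b$ is positive on $I_b=I\cap(b,\infty)$.

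*Proof:* The right side is globally Lipschitz in $(y,y')$, uniformly on compact subsets of $I$, so $y_b$ exists throughout $I$.

If $y_b>0$ on $I_b$, then it is a gauge satisfying (8), and $M_f$ is admissible on $I_b$. A task over $I$, together with any two of its fixed points, involves only finitely many values, and these lie in some $I_b$. So positivity for all $b$ gives Theorem 1(a) on $I$.

Conversely, let the gauge $\varphi$ satisfy (8), and suppose that $y_b$ has a first zero $b'>b$. Put $H(u,z)=-z^2-\max\{0,R'(u)+R(u)z\}$. On $(b,b')$, the function $w=y_b'/y_b$ satisfies $w'=H(u,w)$. Since $y_b$ is concave, $w$ tends to $+\infty$ at $b$ and to $-\infty$ at $b'$.

As measures, $\varphi''\le0$ and $\varphi''\le-(R\varphi)'\,du$. Hence $z=\varphi'/\varphi$, which is bounded on $[b,b']$, satisfies

$$z(v)-z(u)\le\int_u^vH(t,z(t))\,dt\qquad(u<v).$$

Let $m=z-w$, and choose $u_0<u_1$ in $(b,b')$ with $m(u_0)<0<m(u_1)$. Since $H$ is locally Lipschitz in its second argument, there is $L$ with $m(v)-m(u)\le L\int_u^v|m|$ for $u_0\le u<v\le u_1$. Let $u^*=\sup\{u\in[u_0,u_1]:m(u)\le0\}$. Then $m(v)\le L\int_{u^*}^vm$ on $[u^*,u_1]$. Gronwall's inequality gives $m(u_1)\le0$, a contradiction. ∎

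**Corollary 2(b):** Let $f(u)=u^p+u^s$ with $0<p<s$. Then $M_f$ is admissible on $(0,\infty)$ if and only if $\sqrt s-\sqrt p\le1$.

*Proof:* Put $\varphi_0=f/f'$, $z=u^{s-p}$ and $w=sz/(p+sz)$. The variable $w$ increases from $0$ to $1$ with $u$. Direct calculation gives

$$\varphi_0'=1-R\varphi_0=\frac{p+\big(p+s-(s-p)^2\big)z+sz^2}{(p+sz)^2}=\frac{s-(s-p)w-(s-p)^2w(1-w)}{ps}. \tag{9}$$

The expression in $z$ is nonnegative for all $z>0$ exactly when $(s-p)^2\le(\sqrt p+\sqrt s)^2$, that is, when $\sqrt s-\sqrt p\le1$.

If (6) holds, then $f'/f=(\psi(f)/f)\cdot(1/\varphi)$. Since $f$ maps $(0,\infty)$ onto itself, both factors are nonincreasing by Fact 2. So $\varphi_0'\ge0$, which proves necessity.

Now assume that $\varphi_0'\ge0$. The last expression in (9) is a convex quadratic in $w$, with its minimum at $w_0=\frac12(1+\frac1{s-p})$. If $s-p\le1$, then $w_0\ge1$, so $\varphi_0$ is concave. It satisfies (8) because $\varphi_0'+R\varphi_0=1$.

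If $s-p>1$, let $u_0$ correspond to $w_0$ and put $\varphi(u)=\varphi_0(\min\{u,u_0\})$. This is a gauge, because $\varphi_0$ is concave on $(0,u_0]$ and $\varphi_0'(u_0)\ge0$. The function $\varphi'+R\varphi$ equals $1$ before $u_0$, equals $1-\varphi_0'(u_0)\le1$ at $u_0$, and equals $\varphi_0(u_0)R$ afterwards. On $[u_0,\infty)$, $\varphi_0'$ increases to $1/s<1$ and $\varphi_0$ is nondecreasing. Hence $R=(1-\varphi_0')/\varphi_0$ decreases there, and (8) holds. ∎

For $p=1$ and $2<s\le4$, the mean is admissible, but no affine gauge satisfies (8), because $R\varphi$ would be positive and tend to $0$ at $0$. These means are therefore neither non-expansions nor subhomogeneous, and lie outside the conditions of [5, 6, 10].

Singh allows zero payoffs and zero starting values. For generalized means this does not change the criterion.

**Theorem 3:** Let $f$ be continuous and strictly increasing on $[0,\infty)$. The iteration $V_{t+1}=T_{M_f}(V_t)$ converges to a unique fixed point in $[0,\infty)^S$, for every finite task with $r\ge0$ and $0<\gamma<1$ and every $V_0\ge0$, if and only if $f$ satisfies (6) on $(0,\infty)$ for some gauges $\varphi$ and $\psi$.

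*Proof:* Necessity follows from Theorem 2.

For sufficiency, note that $T_{M_f}$ is continuous and monotone. Its iterates from $0$ increase to a fixed point $V$. Its iterates from any constant exceeding $V_0$ and all the $c(x,a)$ decrease to a fixed point $W\ge V$. The iterates from $V_0$ lie between these two sequences, so it is enough to show that $V=W$.

Call a set of states *null* if all its payoffs are zero and no transition leaves it. Let $Z$ be the largest null set. If $Z$ is nonempty, then $\max_ZW\le\gamma\max_ZW$, so $V=W=0$ on $Z$. Since $M_f(q)=0$ only for $q=0$, the zero set of $V$ is null. Hence $V>0$ outside $Z$.

Suppose that $V\ne W$, and let $D=\max_{x\notin Z}d_\varphi(V(x),W(x))>0$. By Fact 2, $\varphi$ grows at most linearly, so $h(\infty)=\infty$. Define $g(u)=h^{-1}(h(u)+D)$ for $u>0$, and $g(0)=0$. Then $g$ is increasing, $g(u)>u$ for $u>0$, and $W\le g(V)$.

The function $g$ is also concave. Indeed, $k=\log\varphi\circ h^{-1}$ has the nonincreasing right derivative $\varphi'\circ h^{-1}$, so $k$ is concave. Therefore $\log g'(u)=k(h(u)+D)-k(h(u))$ is nonincreasing on $(0,\infty)$. Concavity extends to $0$ because $g(0)\le g(0+)$. By Jensen's inequality,

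$$Q_W(x,a)\le(1-\gamma)g(c(x,a))+\gamma\sum_yP_{xy}(a)g(V(y))\le g(Q_V(x,a)). \tag{10}$$

As in (7), $M_f(g(q))\le g(M_f(q))$ when all $q_a>0$. This extends to nonzero $q\ge0$, by letting $\eta\downarrow0$ in $M_f(g(q))\le M_f(g(q+\eta))\le g(M_f(q+\eta))$.

The set $E=\{x:W(x)=g(V(x))\}$ strictly contains $Z$, since the maximum defining $D$ is attained. For $x\in E\setminus Z$,

$$W(x)=M_f(Q_W(x,\cdot))\le M_f\big(g(Q_V(x,\cdot))\big)\le g(V(x))=W(x).$$

As $M_f$ is strictly increasing in each argument, (10) holds with equality for every $a$. This forces $c(x,a)=0$, and forces every successor of $x$ to lie in $E$. So $E$ is null, contradicting the maximality of $Z$. ∎

The failure for $f(u)=u+u^5$ can be checked by hand. Take $\gamma=0.95$ and a state with two actions. The first pays $0.29$ and returns to the same state. The second pays nothing and leads to an absorbing state with zero payoffs. A value $v$ at the first state gives a fixed point exactly when

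$$2f(v)-f(0.29+0.95v)=0.$$

At $v=0,\ \tfrac12,\ 1,\ 2$ the left side has signs $-,+,-,+$. There are therefore at least three fixed points, although $f$ is smooth, increasing and convex.

## 4 Discussion

Classical converses to the contraction mapping theorem, such as Bessaga's [2], construct an abstract metric for a single map. Theorem 1 produces one concave function of one variable that serves for all tasks at once. Uniqueness on all tasks thus forces the mean to be locally Lipschitz and the iteration to converge geometrically. It also forces Q-learning to converge, as shown in the Appendix.

Different states may use different means from a given collection. Propositions 1 and 2 have the same proofs in that setting, with $G$ allowed to use any member of the collection. The criterion is then that a *common* gauge satisfies (1) for all the members. On $(0,\infty)$, the geometric mean admits only multiples of $\varphi(u)=u$, because its $\psi$ is a gauge on $\mathbb R$. That gauge violates (8) for $f(u)=e^u$. So the geometric and exponential means are each admissible, but some task that uses both has several fixed points.

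The usual approximation guarantee carries over. Let $J$ be the smallest interval containing the $c(x,a)$, and suppose that $\max_aq_a-M(q)\le\eta$ on $J^n$. The hard backup $T$ then satisfies $V_M\le T(V_M)\le V_M+\eta$. Hence the optimal value function $V^*$ satisfies $0\le V^*-V_M\le\eta/(1-\gamma)$, and, as in [10], greedy policies are optimal once $\eta$ is small enough.

The criteria here concern all tasks over an interval, and an inadmissible mean may still converge on a particular task. The proof does not bound the number of states in a counterexample. Corollary 1(a) does not decide what happens at $\gamma=\gamma^*(M)$ when $0<\gamma^*(M)<1$.

## 5 Conclusion

A soft DP algorithm converges on all discounted tasks exactly when its mean is a non-expansion for some concave gauge. Constant and linear gauges recover the standard sufficient conditions, and the other gauges admit new algorithms. For generalized means the criterion is the equation $f'=\psi(f)/\varphi$, which for smooth generators reduces to a test on a scalar differential equation.

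## Appendix

*Proof* **for Fact 1:**

Taking $c=v=u$ and $\gamma\uparrow\Gamma$ gives $\varphi^\Gamma\ge\Gamma\varphi$. Concavity and positivity give $\varphi((1-\gamma)c+\gamma v)\ge\gamma\varphi(v)$, so $\varphi^\Gamma\le\varphi$.

For concavity of $\varphi^\Gamma$, let $u_i=(1-\gamma_i)c_i+\gamma_iv_i$ for $i=1,2$, and let $\lambda_1,\lambda_2$ be convex weights. Put

$$\gamma=\sum_i\lambda_i\gamma_i,\qquad v=\frac1\gamma\sum_i\lambda_i\gamma_iv_i,\qquad c=\frac1{1-\gamma}\sum_i\lambda_i(1-\gamma_i)c_i.$$

Then $\sum_i\lambda_iu_i=(1-\gamma)c+\gamma v$ and $\gamma\varphi(v)\ge\sum_i\lambda_i\gamma_i\varphi(v_i)$. Taking suprema proves concavity.

For the last claim, let $\gamma<\gamma'<\Gamma$ and $v'=(\gamma v+(\gamma'-\gamma)c)/\gamma'$. Then $(1-\gamma)c+\gamma v=(1-\gamma')c+\gamma'v'$, and $\gamma'\varphi(v')\ge\gamma\varphi(v)+(\gamma'-\gamma)\varphi(c)$. Let $\gamma'\uparrow\Gamma$. ∎

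*Proof* **for Fact 2:**

A concave function with a negative slope somewhere tends to $-\infty$ at $+\infty$, and one with a positive slope tends to $-\infty$ at $-\infty$. So gauges are nondecreasing on $(0,\infty)$ and constant on $\mathbb R$. On $(0,\infty)$, concavity and $\varphi(0+)\ge0$ make $\varphi(u)/u$ nonincreasing. For fixed $\gamma$, the point $v$ in the definition of $\varphi^\Gamma(u)$ ranges over $(0,u/\gamma)$. Hence $\varphi^\Gamma(u)=\sup_{\gamma<\Gamma}\gamma\varphi(u/\gamma)=\Gamma\varphi(u/\Gamma)$. ∎

*Proof* **for Fact 3:**

For small $\lambda>0$, the point $w=(u-\lambda v)/(1-\lambda)$ lies in $I$ for all $u,v\in J$. Then $\varphi(u)\ge\lambda\varphi(v)+(1-\lambda)\varphi(w)\ge\lambda\varphi(v)$. So the given sequence lies between two positive constants on each compact set. Concave functions that are locally uniformly bounded are locally equi-Lipschitz, and the Arzelà–Ascoli theorem supplies the subsequence. Its limit is positive and concave. ∎

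### Convergence of Soft Q-learning

Assume (1), and fix a task with $\gamma<\Gamma$. Starting from $Q_0\in I^{S\times A}$, consider

$$Q_{t+1}(x,a)=(1-\alpha_t(x,a))Q_t(x,a)+\alpha_t(x,a)\big[r(x,a)+\gamma M(Q_t(y,\cdot))\big].$$

The step sizes lie in $[0,1]$ and are determined by the past. Given the past, the sampled state $y$ has distribution $P_{xy}(a)$. For each $(x,a)$, assume that almost surely $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2\le C$, for a constant $C$.

**Proposition 3.** $Q_t\to Q_{V_M}$ almost surely.

*Proof:* I use the shrinking-box argument of Tsitsiklis [12], with boxes defined by the gauge. It relies on the standard averaging lemma [12, Lemma 1]: with these step sizes and bounded martingale differences $\xi_t$, the recursion $U_{t+1}=(1-\alpha_t)U_t+\alpha_t\xi_t$ tends to $0$ almost surely.

Let $J\subset I$ be a compact interval containing the entries of $Q_0$ and all the $c(x,a)$. The entries of every $Q_t$, and those of $V_M$, lie in $J$. For rational $d>0$, let $V_d^-(y)\le V_d^+(y)$ be the endpoints of $\{v\in J:d_\varphi(v,V_M(y))\le d\}$. Run two auxiliary recursions with the same samples and step sizes, but with targets $r(x,a)+\gamma V_d^\pm(y)$. By the lemma they converge almost surely to $Q_{V_d^\pm}$, simultaneously for all rational $d$.

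Fix such a sample path, let $D=\limsup_td_{\varphi^\Gamma}(Q_t,Q_{V_M})<\infty$, and take a rational $d>D$. By (1), eventually $V_d^-(y)\le M(Q_t(y,\cdot))\le V_d^+(y)$ for all $y$. Every tail product $\prod_t(1-\alpha_t)$ vanishes, so comparison with the auxiliary recursions gives

$$Q_{V_d^-}\le\liminf_tQ_t\le\limsup_tQ_t\le Q_{V_d^+}.$$

By (3), both bounds are within $\kappa d$ of $Q_{V_M}$ in the metric $d_{\varphi^\Gamma}$. Hence $D\le\kappa d$. Letting $d\downarrow D$ gives $D=0$. ∎
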